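# THE WEAKEST SECOND-ORDER CONDITIONS FOR SOLVABILITY AND TANGENT DIRECTIONS IN DEGENERATE CONE INCLUSION PROBLEMS ARE UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Robinson's constraint qualification fails, conditions on second derivatives, such as 2-regularity, are used in its place. We prove that no algorithm decides whether given first and second derivatives force any one of the following: a square-root error bound at the reference point under right-hand side perturbations, tangency of a given direction, or failure of local optimality. This holds for systems of 29 equations, for polyhedral cone inclusions in 28 variables, and in every smoothness class containing the polynomials. For smooth equations with zero first derivative and a second derivative of constant defect, the question whether the solution can be isolated is decidable up to defect two and undecidable at defect three. When third derivatives are also prescribed, it is undecidable whether they force the full tangency formula.

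**Key words.** cone inclusion problems, 2-regularity, error bounds, tangent cones, undecidability, Hilbert's tenth problem.

## 1. Introduction.

Let $g$ map a neighborhood of $0\in\mathbb R^n$ into $\mathbb R^m$, with $g(0)=0$, and let $K\subset\mathbb R^m$ be a closed convex cone. We consider the solution sets

$$M(y):=\{x: g(x)\in y+K\},\qquad M:=M(0).\tag{1.1}$$

A constraint qualification draws conclusions about these sets from a few derivatives of $g$ at $0$, whatever the higher-order terms may be. We call such a condition *exact* for a conclusion if it holds precisely when all mappings with those derivatives satisfy the conclusion. An exact condition is thus the weakest possible one.

At first order there is an exact condition for solvability. Robinson's constraint qualification $g'(0)\mathbb R^n-K=\mathbb R^m$ gives $\operatorname{dist}(0,M(y))\le c\|y\|$ for small $y$ [21]. If it fails, the linear mapping $g'(0)$ already has $M(y)=\emptyset$ for arbitrarily small $y$. For rational polyhedral data it can be tested by linear programming.

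For degenerate problems, Avakov [5], Izmailov and Solodov [14], and He and Sun [12] use second derivatives. Suppose, for example, that $K=\{0\}$ and $g'(0)=0$, and put $H:=\{h:g''(0)(h,h)=0\}$. The mapping is *2-regular* if $g''(0)(h,\cdot)$ is onto for every nonzero $h\in H$. Then

$$\operatorname{dist}(x,M)\le c\,\|g(x)\|/\|x\|\quad\text{for small }x\ne0,\tag{1.2}$$

and the contingent and intermediate tangent cones satisfy

$$T^b_M(0)=T^i_M(0)=H.\tag{1.3}$$

If moreover $H\neq\{0\}$, then (see [2])

$$\operatorname{dist}(0,M(y))\le c\|y\|^{1/2}\quad\text{for small }y.\tag{1.4}$$

He and Sun extended (1.2) and (1.3) to cone inclusions. Many other sufficient conditions for tangency and solvability are known. They use Morse indices [1, 2], directional regularity for general convex sets [3], or metric pseudo-regularity [10]. Recent covering theorems appear in [13, 22].

It is natural to hope that these successive weakenings end in an exact and checkable second-order condition. We show that they cannot, for any of three conclusions:

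* the error bound (1.4);
* tangency of a given direction to $M$;
* failure of local optimality for a given linear objective.

For each of them, the set of integer first and second derivatives that force the conclusion is not even recursively enumerable (Theorem 5.1 and Corollary 5.2). This is so for 29 equations in an unrestricted number of variables. It is also so in 28 variables, with 13 explicit quadratic equations that never change and a variable list of linear inequalities.

We also locate the point at which undecidability begins. Suppose that $K=\{0\}$, that $g'(0)=0$, and that $g''(0)(h,\cdot)$ has constant corank $d$ along $H\setminus\{0\}$, which is a manifold of the corresponding dimension. The case $d=0$ is 2-regularity. Whether some smooth mapping with these derivatives has an isolated solution is decidable for $d\le2$ and undecidable for $d=3$ (Theorems 3.3 and 4.6). Consequently, the best error bound exponent attainable at an isolated solution has no computable positive lower bound in terms of the second derivatives (Corollary 4.7). Finally, it is undecidable whether given derivatives up to order three force the whole formula (1.3) (Theorem 5.3).

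For a single polynomial $g$ and a polyhedral $K$, all these conclusions are decidable by Tarski's theorem, although local optimality is NP-hard to test [20]. The undecidability comes from the unknown remainder.

The closest earlier work is topological. Čadek, Krčál, Matoušek, Vokřínek and Wagner [7] encoded Diophantine equations in cell complexes. Franek and Krčál [9] deduced that it is undecidable whether a zero of a piecewise linear or polynomial mapping survives all continuous perturbations of a given size. Manin and Weinberger [17] used the same complexes to show that it is undecidable whether a characteristic class is a square. Lemma 4.3 is a version of these constructions.

The theorem of [9] does not give our results. Its polynomials have unbounded degree. Reducing the degree adds equations that are themselves perturbed, and under continuous perturbations this can destroy the obstruction. We must also remove zeros by a polynomial of higher order, rather than by an arbitrary continuous perturbation. Our main step is to place the obstruction in the abnormal multipliers of one fixed quadratic mapping.

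Section 2 collects the tools, and Section 3 treats mappings of constant defect. Section 4 contains the construction. Section 5 applies it to error bounds and tangency formulas.

## 2. Preliminaries.

Norms are Euclidean, and $S^k$ is the unit sphere of $\mathbb R^{k+1}$. A vector $h$ belongs to $T^i_M(0)$ if $\operatorname{dist}(\tau h,M)=o(\tau)$ as $\tau\downarrow0$. It belongs to $T^b_M(0)$ if this holds along some sequence. Sections of vector bundles are continuous, and cohomology has integer coefficients unless others are shown.

**DEFINITION 2.1.** *Let $J:\mathbb R^n\to\mathbb R^m$ be a polynomial mapping of degree at most $k$ with $J(0)=0$. A* completion of order $k$ *of $J$ is a $C^1$ mapping $g$, defined near $0$, such that*
$$g(0)=0,\qquad \|g'(x)-J'(x)\|=o(\|x\|^{k-1}).$$
*When the order is not mentioned, it is two.*

A completion satisfies $g(x)-J(x)=o(\|x\|^k)$. Every $C^k$ mapping with Taylor polynomial $J$ is a completion. For $k=2$ the definition also includes the mappings considered in [12, 14] for which $g'$ is Lipschitzian and directionally differentiable at $0$, with $g'(0)=J'(0)$ and $(g')'(0;h)=J''(0)h$.

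We use the following known facts.

* **Matiyasevich's theorem** [18]. No algorithm decides whether a polynomial with integer coefficients has an integer zero.
* **Tarski's theorem** [6]. The truth of a first-order sentence about the ordered field $\mathbb R$, with rational coefficients, is decidable. A nonempty set defined by a formula of this kind contains a point with algebraic coordinates.
* **Triangulation** [6]. A pair of compact semialgebraic sets has a semialgebraic triangulation. It can be computed from defining formulas with rational coefficients.

The next lemma is a form of the classical Lyapunov–Schmidt reduction along a set of zeros; compare [8].

**LEMMA 2.2.** *Let $F:\mathbb R^n\to\mathbb R^m$ be $C^1$, and let $C\subset F^{-1}(0)$ be a compact set on which $F'$ has constant rank. Suppose that the vector bundle*
$$W_z:=\ker F'(z)^T,\qquad z\in C,$$
*has no nowhere-zero section. Then for every open $U\supset C$ there is $\varepsilon>0$ with the following property. Every $C^1$ mapping $G:U\to\mathbb R^m$ with $\|G-F\|\le\varepsilon$ and $\|G'-F'\|\le\varepsilon$ on $U$ has a zero.*

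*Proof.* Let $B_z$ be the Moore–Penrose inverse of $F'(z)$. It is continuous on $C$ because the rank is constant. Take $\beta>0$ with $\|B_z\|\le\beta$ on $C$. Choose $r>0$ such that
$$z+\xi\in U,\qquad \|F'(z+\xi)-F'(z)\|\le\frac1{4\beta}\qquad(z\in C,\ \|\xi\|\le r),$$
and put $\varepsilon:=\min\{1/(4\beta),\,r/(2\beta)\}$.

The mapping
$$\Phi_z(\xi):=B_z\big(F'(z)\xi-G(z+\xi)\big)$$
is $\frac12$-Lipschitzian on the ball $\|\xi\|\le r$, and $\|\Phi_z(0)\|\le r/2$. Hence it has a unique fixed point $\xi(z)$ there, which depends continuously on $z$.

Since $\xi(z)$ lies in the range of $B_z$, we have $B_zF'(z)\xi(z)=\xi(z)$. Therefore
$$G(z+\xi(z))\in\ker B_z=W_z.$$
Thus $z\mapsto G(z+\xi(z))$ is a section of $W$, and it must vanish somewhere. □

## 3. The constant defect case.

In this section $K=\{0\}$, and $Q:\mathbb R^n\to\mathbb R^m$ is a homogeneous quadratic mapping. Put
$$Z:=Q^{-1}(0)\setminus\{0\},\qquad Z_1:=Z\cap S^{n-1}.$$

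**DEFINITION 3.1.** *The mapping $Q$ has* constant defect $d$ *if $Z$ is a smooth submanifold of codimension $m-d$ and $\operatorname{rank}Q'(z)=m-d$ for all $z\in Z$.*

In this case the tangent space of $Z$ at $z$ is $\ker Q'(z)$. The spaces $W_z=\ker Q'(z)^T$ form a bundle of rank $d$, which we call the *multiplier bundle*.

**PROPOSITION 3.2.** *If $Q$ has constant defect, the following are equivalent.*

(i) *The origin is an isolated zero of some completion of $Q$.*

(ii) *The origin is an isolated zero of some $C^\infty$ completion of $Q$.*

(iii) *The multiplier bundle has a nowhere-zero section over $Z_1$.*

*Proof.* Clearly (ii) implies (i).

Suppose that (iii) fails, and let $g$ be a completion. As $\rho\downarrow0$, the mappings $\rho^{-2}g(\rho\,\cdot)$ converge to $Q$ in the $C^1$ norm on $U=\{1/2<\|z\|<2\}$. By Lemma 2.2 they have zeros in $U$ for all small $\rho$. So (i) fails.

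Now let $\sigma$ be a nowhere-zero section over $Z_1$, and extend it to $Z$ by $\sigma(z):=\sigma(z/\|z\|)$. By the Stone–Weierstrass theorem there is a polynomial mapping $f$ with $\langle\sigma,f\rangle>0$ on $Z_1$. We claim that $Q+\varepsilon f$ has no zero on $S^{n-1}$ for all small $\varepsilon>0$.

Otherwise there are $\varepsilon_j\downarrow0$ and unit zeros $k_j$ of $Q+\varepsilon_jf$ that converge to some $z\in Z_1$. Let $z_j$ be a point of $Q^{-1}(0)$ nearest to $k_j$, and put $\xi_j:=k_j-z_j$. Then $\xi_j\to0$, $\xi_j\perp\ker Q'(z_j)$ for large $j$, and
$$Q'(z_j)\xi_j+Q(\xi_j)+\varepsilon_jf(k_j)=0.$$
Constancy of the rank gives $\|\xi_j\|=O(\varepsilon_j)$. Taking the inner product with $\sigma(z_j)$, we obtain
$$\varepsilon_j\langle\sigma(z_j),f(k_j)\rangle=O(\varepsilon_j^2).$$
This contradicts $\langle\sigma(z),f(z)\rangle>0$ and proves the claim.

Hence $g(x):=Q(x)+e^{-1/\|x\|^2}f(x/\|x\|)$, with $g(0)=0$, satisfies (ii). □

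**THEOREM 3.3.** *There is an algorithm which, given $Q$ with rational coefficients and constant defect $d\le2$, decides whether the origin is an isolated zero of some $C^\infty$ completion of $Q$.*

*Proof.* We test condition (iii) above. For $d=0$ it says that $Z_1=\emptyset$, which is decidable.

Let $d\in\{1,2\}$, and let $\mathcal O$ be the orientation local system of $W$. A nowhere-zero section exists if and only if the Euler class $e\in H^d(Z_1;\mathcal O)$ vanishes. For $d=1$ this holds because $e$ reduces modulo two to the first Stiefel–Whitney class. For $d=2$ it holds because the circle has no higher homotopy groups, so that $e$ is the only obstruction [23, Part III].

Compute a triangulation of the disk bundle
$$D:=\{(z,\lambda):z\in Z_1,\ Q'(z)^T\lambda=0,\ \|\lambda\|\le1\}$$
in which the sphere bundle $\partial D$ is a subcomplex. Local systems $\mathcal L$ on $D\simeq Z_1$ with fiber $\mathbb Z$ are given by simplicial 1-cocycles with values $\pm1$. So they can be listed.

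The Thom isomorphism gives
$$H^d(D,\partial D;\mathcal L)\cong H^0(Z_1;\mathcal L\otimes\mathcal O).$$
On a component of $Z_1$, this group is $\mathbb Z$ if $\mathcal L\cong\mathcal O$ there, and zero otherwise. In the first case a generator maps to $\pm e$ in $H^d(D;\mathcal L)$. Thus $e=0$ if and only if all the homomorphisms
$$H^d(D,\partial D;\mathcal L)\to H^d(D;\mathcal L)$$
vanish. This is decided by linear algebra over $\mathbb Z$. □

## 4. The case of defect three.

Identify $\mathbb R^{10}$ with $\Lambda^2\mathbb R^5$. For $u\in\mathbb R^5$ and $w\in\Lambda^2\mathbb R^5$ define
$$T_uw:=*(u\wedge w),$$
where $*$ is the Hodge star. This expression is bilinear with integer coefficients. The operator $T_u$ is symmetric, since $\langle w',T_uw\rangle=*(u\wedge w\wedge w')$.

If $\|u\|=1$, then $T_u$ vanishes on $u\wedge u^\perp$ and acts on $\Lambda^2(u^\perp)$ as the Hodge star of the four-dimensional space $u^\perp$. Hence
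$$E_u:=\ker(I-T_u),\qquad u\in S^4,$$
is the rank-three bundle of self-dual 2-forms on $S^4$. Since $\Lambda^5(u^\perp)=0$,
$$\langle w',T_\xi w\rangle=\langle u,\xi\rangle\langle w',w\rangle\qquad(w,w'\in E_u,\ \xi\in\mathbb R^5).\tag{4.1}$$

Write $\eta=(u,v)\in\mathbb R^5\times\mathbb R^{10}$ and $\Sigma:=S^4\times S^9\subset\mathbb R^{15}$. We also regard $E$ as a bundle over $\Sigma$. Our fixed mapping $\Psi:\mathbb R^{27}\to\mathbb R^{13}$ is
$$\Psi(t,\eta,w,s):=\big(\|u\|^2-t^2,\ \ \|v\|^2-t^2,\ \ \|w\|^2+s^2-t^2,\ \ tw-T_uw\big),\tag{4.2}$$
where $t,s\in\mathbb R$ and $w\in\mathbb R^{10}$.

**LEMMA 4.1.** *Every nonzero zero of $\Psi$ has $t\ne0$, and $\Psi$ has constant defect three. At a zero with $t=1$, the multiplier space is*
$$\{(\tfrac12\langle\mu,w\rangle,0,0,\mu):\mu\in E_u\}.\tag{4.3}$$

*Proof.* The first assertion is clear from the first three components. By homogeneity it suffices to consider zeros with $t=1$. There $\eta\in\Sigma$, and $(w,s)$ is a unit vector of $E_u\oplus\mathbb R$.

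Let $(\lambda_1,\lambda_2,\lambda_3,\mu)$ annihilate the range of $\Psi'$. Differentiation in $w$ and $s$ gives
$$2\lambda_3w+(I-T_u)\mu=0,\qquad\lambda_3s=0.$$
The inner product of the first equation with $w$ gives $\lambda_3\|w\|^2=0$. Hence $\lambda_3=0$ and $\mu\in E_u$. Differentiation in $v$ gives $\lambda_2=0$. By (4.1), differentiation in $u$ and in $t$ both give $2\lambda_1=\langle\mu,w\rangle$.

This proves (4.3), so the rank is $10$. The nonzero zeros form a manifold of dimension $1+13+3=27-10$. □

The unit sphere bundle of $E$ over $S^4$ is the twistor fibration $\pi:\mathbb{CP}^3\to S^4$, with fiber $S^2$ [4]. Its Gysin sequence shows that $\pi^*$ is an isomorphism on $H^4$. Fix a generator $\gamma$ of $H^2(\mathbb{CP}^3)$, and let $\omega$ be the generator of $H^4(S^4)$ with $\pi^*\omega=\gamma^2$.

**LEMMA 4.2.** *Let $X$ be a finite simplicial complex of dimension at most four, and let $\varphi:X\to S^4$ be continuous. Then $\varphi^*E$ has a nowhere-zero section if and only if $\varphi^*\omega=\alpha^2$ for some $\alpha\in H^2(X)$.*

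*Proof.* A unit section is the same thing as a mapping $\psi:X\to\mathbb{CP}^3$ with $\pi\psi=\varphi$. Given $\psi$, take $\alpha=\psi^*\gamma$.

Conversely, every $\alpha\in H^2(X)$ is induced by a mapping into $\mathbb{CP}^\infty$. By cellular approximation, $\alpha=\psi^*\gamma$ for some $\psi:X\to\mathbb{CP}^3$. If $\alpha^2=\varphi^*\omega$, then $\pi\psi$ and $\varphi$ pull $\omega$ back to the same class. By Hopf's classification theorem [25], two mappings from a complex of dimension at most four to $S^4$ with this property are homotopic. Lifting the homotopy gives a lift of $\varphi$. □

**EXAMPLE 4.1.** Since $H^2(S^4)=0$, the bundle $E$ has no nowhere-zero section over $S^4$. By Proposition 3.2, no completion of $\Psi$ has an isolated zero at the origin. Yet 2-regularity fails at every nonzero zero of $\Psi$.

From now on $p$ denotes a polynomial with integer coefficients. We call it *solvable* if it has an integer zero. The complex and the exhaustive search in the next proof follow [7, 17].

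**LEMMA 4.3.** *From $p$ one can compute a finite simplicial complex $X$ of dimension at most four and a continuous semialgebraic mapping $\varphi:X\to S^4$, defined over $\mathbb Q$, such that $\varphi^*E$ has a nowhere-zero section if and only if $p$ is solvable.*

*Proof.* Introducing unknowns for products turns $p=0$ into a system of equations of degree at most two. Multiply the linear terms by a new unknown $\xi_0$, and add the equation $\xi_0^2=1$. This does not affect solvability, because the new system is invariant under changing the signs of all unknowns. After doubling the equations, we obtain
$$\xi^TA_k\xi=b_k,\qquad k=1,\dots,q,\quad\xi\in\mathbb Z^r,\tag{4.4}$$
with symmetric integer matrices $A_k$ and integers $b_k$.

Every symmetric integer $r\times r$ matrix is the cup product matrix of a complex obtained by attaching one 4-cell to a wedge of $r$ two-spheres [19, Chapter V, §1]. Attach one such cell for each $A_k$ to the same wedge. Map the resulting complex to $S^4$ by collapsing the wedge and giving the $k$th cell degree $b_k$. Then $H^2$ and $H^4$ are free, with bases $\alpha_i$ and $\beta_k$ satisfying
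$$\alpha_i\alpha_j=\sum_k(A_k)_{ij}\beta_k,\qquad\varphi^*\omega=\sum_kb_k\beta_k.\tag{4.5}$$

This complex is homotopy equivalent to a finite simplicial complex of dimension four [11, Theorem 2C.5]. Identify $S^4$ by radial projection with the boundary of a fixed rational simplex around $0$. After subdivision, we may take $\varphi$ to be simplicial.

Now enumerate finite simplicial complexes of dimension at most four, simplicial mappings to this boundary, and lists of integer cocycles. Integer linear algebra tests whether the cocycles represent bases of $H^2$ and $H^4$ satisfying (4.5). We have just shown that this search terminates.

By (4.5), the equation $(\sum_i\xi_i\alpha_i)^2=\varphi^*\omega$ is exactly (4.4). Lemma 4.2 finishes the proof. □

Next we cut this complex out of $\Sigma$, up to a small thickening, by linear inequalities.

**LEMMA 4.4.** *From $p$ one can compute points $q_1,\dots,q_N\in\mathbb Q^{15}$, with full-dimensional convex hull $\Pi$, such that:*

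(i) *the affine hull of every nonempty subset of the points is transversal to $\Sigma$;*

(ii) *if $p$ is not solvable, there is a compact set $Y\subset\Sigma\cap\operatorname{int}\Pi$ over which $E$ has no nowhere-zero section;*

(iii) *if $p$ is solvable, $E$ has a nowhere-zero section over $\Sigma\cap\Pi$.*

*Proof.* Take $(X,\varphi)$ from Lemma 4.3. Send the $j$th vertex of $X$ to $(j,j^2,\dots,j^9)$. Any ten of these points are affinely independent, so this embeds $X$ in $\mathbb R^9$. Inverse stereographic projection then gives an embedding $\iota:X\to S^9$. Put
$$Y:=(\varphi,\iota)(X)\subset\Sigma.$$
We can compute a defining formula for $Y$. The bundle $E|_Y$ has a nowhere-zero section exactly when $p$ is solvable.

We look for rational points satisfying (i) and $Y\subset\operatorname{int}\Pi$, together with a continuous semialgebraic mapping
$$\theta:\Sigma\cap\Pi\to Y,\qquad\|\theta(\eta)-\eta\|<1.\tag{4.6}$$

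Such objects exist. Triangulating $(\Sigma,Y)$ gives a semialgebraic retraction onto $Y$ from an open neighborhood $V$ of $Y$ in $\Sigma$. Shrink $V$ so that the retraction moves points by less than one. Since $\Sigma$ lies on a Euclidean sphere, $\Sigma\cap\operatorname{conv}Y=Y$. Hence $\operatorname{conv}Y$ is disjoint from the compact set $\Sigma\setminus V$. So there is a rational polytope that contains $Y$ in its interior and misses $\Sigma\setminus V$.

By Sard's theorem and compactness of $\Sigma$, the translations of this polytope that satisfy (i) form an open dense set. A small rational translation therefore gives all the required properties.

The parameters in a formula for the graph of $\theta$ can be taken algebraic, by Tarski's theorem. The graph then has a first-order definition with rational coefficients. Enumerate all lists of rational points and all such formulas, and test (i), $Y\subset\operatorname{int}\Pi$ and (4.6) by Tarski's algorithm. This search terminates, and its output satisfies (i) and (ii).

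By (4.6), the $S^4$-components of $\eta$ and $\theta(\eta)$ are never antipodal. They thus define homotopic mappings on $\Sigma\cap\Pi$. Hence $E|_{\Sigma\cap\Pi}\cong\theta^*(E|_Y)$, which proves (iii). □

For $z=(t,\eta,w,s,a)\in\mathbb R^{27}\times\mathbb R^N$, define
$$Q_p(z):=\Big(\Psi(t,\eta,w,s),\ \ \sum_ia_i^2-t^2,\ \ \sum_ia_i^2q_i-t\eta\Big)\in\mathbb R^{29}.\tag{4.7}$$
Multiplying the last 15 components by a common denominator makes all coefficients integers. We suppress this factor.

**LEMMA 4.5.** (i) *$Q_p$ has constant defect three, and its nonzero zeros have $t\neq0$.*

(ii) *Suppose that $p$ is not solvable. For $F=\Psi$ and for $F=Q_p$ there is a compact set $C\subset F^{-1}(0)$ over which the multiplier bundle has no nowhere-zero section. On $C$ we have $t=1$ and $\eta\in\operatorname{int}\Pi$.*

(iii) *Suppose that $p$ is solvable. There is a homogeneous polynomial mapping $R(t,\eta)\in\mathbb R^{10}$, of degree at least four, such that*
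$$tw-T_uw+R(t,\eta)\ne0\quad\text{whenever } t\ne0,\ \eta/t\in\Sigma\cap\Pi,\ w\in\mathbb R^{10}.\tag{4.8}$$

*Proof.* (i) A zero with $t=0$ is the origin, so consider a zero with $t=1$. We first show that the 18 components not involving $(w,s)$ have independent differentials. Let $(\lambda_1,\lambda_2,\nu_0,\nu)$ be a linear relation among these differentials. Differentiation in $a_i$ and in $\eta$ gives
$$a_i(\nu_0+\langle\nu,q_i\rangle)=0,\qquad\nu=2(\lambda_1u,\lambda_2v).$$
Thus $\nu$ is normal to the affine hull of $\{q_i:a_i\ne0\}$, which contains $\eta$. It is also normal to $\Sigma$ at $\eta$. Transversality gives $\nu=0$, and then $\nu_0=\lambda_1=\lambda_2=0$.

For a multiplier of all 29 components, differentiation in $(w,s)$ gives $\lambda_3=0$ and $\mu\in E_u$, as in Lemma 4.1. Subtracting the multiplier (4.3) leaves a relation among the 18 components, which must be zero. So the multiplier space is (4.3), padded with zeros, and the rank is 26.

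The nonzero zeros form an $S^3$-bundle over the manifold defined by the 18 components in $\{t\ne0\}$. Their codimension is $18+(11-3)=26$.

(ii) For $\Psi$, take $C=\{(1,\eta,0,1):\eta\in Y\}$. For $Q_p$, triangulate $\Pi$ using only points $q_i$ as vertices. Let $a_i(\eta)$ be the square root of the barycentric coordinate of $\eta$ at $q_i$, taken to be zero for unused points. Put
$$C=\{(1,\eta,0,1,a(\eta)):\eta\in Y\}.$$
In both cases $C$ is homeomorphic to $Y$, and the multiplier bundle is isomorphic to $E|_Y$.

(iii) Let $\sigma$ be a nowhere-zero section of $E$ over $\Sigma\cap\Pi$. Choose a polynomial mapping $f:\mathbb R^{15}\to\mathbb R^{10}$ with $\langle\sigma,f\rangle>0$ on this compact set. Put
$$R(t,\eta):=t^kf(\eta/t),\qquad k:=\max\{4,\deg f\}.$$
The operator $tI-T_u$ is symmetric and annihilates $\sigma(\eta/t)$. So the inner product of the left side of (4.8) with $\sigma(\eta/t)$ equals $t^k\langle\sigma,f\rangle(\eta/t)$, which is nonzero. □

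**THEOREM 4.6.** *If $p$ is solvable, some polynomial completion of $Q_p$ vanishes only at the origin. If $p$ is not solvable, the origin is a nonisolated zero of every completion of $Q_p$. Hence the problem in Theorem 3.3 is undecidable for constant defect three, even when $m=29$.*

*Proof.* If $p$ is solvable, add $R$ to the block $tw-T_uw$ of $Q_p$. At a zero with $t\ne0$, the other components give $\eta/t\in\Sigma\cap\Pi$, contrary to (4.8). A zero with $t=0$ is the origin.

If $p$ is not solvable, the multiplier bundle has no nowhere-zero section over $C$. Since the multiplier spaces are constant along rays, it has none over $Z_1$. Proposition 3.2 now applies.

The last assertion follows from Matiyasevich's theorem. □

Analytic systems always have Hölder error bounds [16], and for polynomial systems the exponent can be bounded in terms of the degree and the dimensions [15]. The following corollary shows how little the second derivatives control it.

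For a homogeneous quadratic $Q$, let $\kappa(Q)$ be the least integer $k\ge2$ such that some $C^\infty$ completion $g$ satisfies
$$\|x\|\le c\|g(x)\|^{1/k}\quad\text{near }0\tag{4.9}$$
for some $c$. Put $\kappa(Q)=\infty$ if there is no such $k$.

**COROLLARY 4.7.** *Among integer quadratic mappings with 29 components and constant defect three, the finite values of $\kappa(Q)$ are not bounded by any computable function of the bit size of $Q$.*

*Proof.* Suppose that there is such a bound, and let $B$ be its value for $Q_p$. If $p$ is solvable, Theorem 4.6 and the Łojasiewicz inequality give $\kappa(Q_p)<\infty$. Then (4.9) holds for some $g$ and some $k\le B$. The Taylor polynomial of degree $k$ of this $g$ also has an isolated zero at the origin.

So, by Theorem 4.6, $p$ is solvable if and only if $Q_p$ has a polynomial completion of degree at most $B$ with an isolated zero at the origin. This is a first-order sentence. Tarski's algorithm would then decide solvability, which is impossible. □

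**REMARK 4.1.** The passage from undecidability to noncomputable bounds is an idea of Nabutovsky; see the discussion in [17]. We do not treat constant defects greater than three. Vokřínek's work on odd-dimensional spheres [24] suggests that the even defects are decidable.

## 5. Error bounds and tangency formulas.

Add a variable $\tau$, write $x=(z,\tau)$, and let $h$ be the unit vector in the direction of $\tau$. We associate two sets of second-order data with $p$.

(a) *Equations only.* Put $J(z,\tau):=Q_p(z)$ and $K:=\{0\}\subset\mathbb R^{29}$.

(b) *Twenty-eight variables.* Let $z=(t,\eta,w,s)$. Write the facet inequalities of $\Pi$ as $\ell_j(1,\eta)\le0$, $j=1,\dots,l$, where the $\ell_j$ are linear forms with integer coefficients. Put
$$J(z,\tau):=(\Psi(z),\ell(t,\eta)),\qquad K:=\{0\}^{13}\times\mathbb R^l_-.$$

The main result of the paper is the following dichotomy.

**THEOREM 5.1.** *Let $(J,K)$ be given by* (a) *or by* (b).

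(i) *If $p$ is not solvable, every completion of $J$ satisfies $h\in T^i_M(0)$ and, for some $c>0$,*
$$\operatorname{dist}(0,M(y))\le c\|y\|^{1/2}\quad\text{for all small }y.$$

(ii) *If $p$ is solvable, some polynomial completion of $J$ has $M=\{0\}$, and has $M(y)=\emptyset$ for arbitrarily small $y$.*

*Proof.* (i) Let $F=Q_p$ in case (a) and $F=\Psi$ in case (b). Take $C$ from Lemma 4.5(ii), and an open neighborhood $U$ of $C$ on which $\|z\|\le r$ for some $r$. In case (b), choose $U$ so that the $\ell_j$ are bounded above on $U$ by a negative constant. Let $\varepsilon$ be given by Lemma 2.2.

Let $g$ be a completion, and denote the equality components of $g$ and $y$ by $g_0$ and $y_0$. Fix $L>0$. As $\rho\downarrow0$, the mappings
$$z\mapsto\rho^{-2}g_0(\rho z,\tau)$$
converge to $F$ in the $C^1$ norm on $U$, uniformly for $|\tau|\le L\rho$. Suppose that $\rho$ is small and that
$$|\tau|\le L\rho,\qquad\|y\|\le\varepsilon\rho^2/2.\tag{5.1}$$
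Then Lemma 2.2 gives $z\in U$ with $g_0(\rho z,\tau)=y_0$.

In case (b), the remaining components of $g(\rho z,\tau)-y$ equal $\rho(\ell_j(t,\eta)+o(1))$, so they are negative. Thus in both cases $(\rho z,\tau)\in M(y)$, and
$$\operatorname{dist}(\tau h,M(y))\le r\rho\quad\text{under (5.1).}$$

Taking $\tau=0$ and $\rho=(2\|y\|/\varepsilon)^{1/2}$ gives the error bound. Taking $y=0$ and $\rho=\tau/L$ gives
$$\limsup_{\tau\downarrow0}\frac{\operatorname{dist}(\tau h,M)}{\tau}\le\frac rL.$$
Since $L$ is arbitrary, $h\in T^i_M(0)$.

(ii) Obtain $g$ from $J$ by adding $\tau^4$ to the third component of $\Psi$, and $R(t,\eta)$ to the block $tw-T_uw$. This is a polynomial completion. Let $y$ have third component $-\delta\le0$ and all other components zero, and let $x\in M(y)$.

Suppose that $t\ne0$. The first two equations give $\eta/t\in\Sigma$. In case (a), the last 16 equations give $\eta/t\in\Pi$. In case (b), the inequalities define the cone generated by $\{1\}\times\Pi$, because $\Pi$ is bounded and full-dimensional. So again $\eta/t\in\Pi$. This contradicts (4.8).

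Hence $t=0$. It follows that $\eta=0$, and that $a=0$ in case (a). The third equation becomes
$$\|w\|^2+s^2+\tau^4=-\delta.$$
Therefore $\delta=0$ and $x=0$. □

**COROLLARY 5.2.** *Let $\mathcal G$ be any class of mappings that contains the polynomial ones. Consider any one of the following statements:*

(i) *$M(y)\ne\emptyset$ for all small $y$;*

(ii) *the error bound* (1.4) *holds;*

(iii) *$h\in T^b_M(0)$;*

(iv) *$h\in T^i_M(0)$;*

(v) *the origin is not a local minimizer of $-\langle h,x\rangle$ on $M$.*

*The set of integer second-order data $(J,K)$ for which the statement holds for every completion in $\mathcal G$ is not recursively enumerable. This remains true among systems of 29 equations. It also remains true among systems in 28 variables formed by $\Psi=0$ and homogeneous linear inequalities.*

*Proof.* If $p$ is not solvable, all five statements hold for every completion. If $p$ is solvable, all five fail for the polynomial completion in Theorem 5.1(ii). An enumeration of the set in question would therefore yield an enumeration of the unsolvable polynomials. The solvable ones can be enumerated as well, so solvability would be decidable. □

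**REMARK 5.1.** Suppose that a sufficient condition for one of these conclusions uses only the first two derivatives at the reference point. Suppose also that it can be confirmed by an algorithm, or by a finite certificate that an algorithm checks. Then it misses some of the data (a), and some of the data (b), that do force the conclusion. For statement (v), this means that every such second-order test for rejecting local optimality is incomplete.

We finish with the full tangency formula. Add a further variable $t'$, write $x=(z,t',\tau)$, and define
$$\widehat J(x):=\big(Q_p(z),\ \ t'^2-t^2,\ \ tt'-\tau^3\big),\qquad K:=\{0\}\subset\mathbb R^{31}.$$
The quadratic part of $\widehat J$ is
$$\widehat Q(z,t'):=(Q_p(z),\,t'^2-t^2,\,tt').$$
At a zero of $\widehat Q$ we have $t=t'=0$, and hence $z=0$. So the cone $H$ in (1.3) is the line $\mathbb Rh$.

**THEOREM 5.3.** (i) *If $p$ is not solvable, every completion of order three of $\widehat J$ satisfies $T^b_M(0)=T^i_M(0)=H$ and, for some $c>0$,*
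$$\operatorname{dist}(x,M)\le c\big(\|g(x)\|^{1/2}+\|x\|^{3/2}\big)\quad\text{near }0.\tag{5.2}$$

(ii) *If $p$ is solvable, some polynomial completion of order three has $M=\{0\}$ and violates both conclusions.*

*Hence no algorithm decides whether a cubic Taylor polynomial of a system of 31 equations forces* (1.3), *or forces* (5.2).

*Proof.* (i) Let $g$ be a completion of order three, and put $\rho:=|\tau|^{3/2}$. As $\tau\to0^\pm$, the mappings $(z,t')\mapsto\rho^{-2}g(\rho z,\rho t',\tau)$ converge in the $C^1$ norm on bounded sets to
$$F_\pm(z,t'):=\big(Q_p(z),\ t'^2-t^2,\ tt'\mp1\big).$$
Indeed, the remainder contributes $o(|\tau|^3)/\rho^2$ to the values and $o(\tau^2)/\rho$ to the derivatives.

Take $C$ from Lemma 4.5(ii) for $Q_p$. Then $F_\pm$ vanishes on $C\times\{\pm1\}$. Let $(\lambda,\nu_1,\nu_2)$ annihilate the range of $F_\pm'$ at a point of this set. Testing on the radial vector $(z,t')$ gives $\nu_2=0$. Differentiation in $t'$ then gives $\nu_1=0$. So the multiplier bundle is that of $Q_p$ over $C$, and Lemma 2.2 yields
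$$\operatorname{dist}(\tau h,M)\le c_1|\tau|^{3/2}\quad\text{for small }|\tau|.\tag{5.3}$$

Since $\widehat Q$ vanishes only at the origin, we also have
$$\operatorname{dist}(x,H)^2=\|(z,t')\|^2\le c_2\|\widehat Q(z,t')\|\le c_3\big(\|g(x)\|+\|x\|^3\big)\tag{5.4}$$
near $0$. Estimate (5.3) gives $H\subset T^i_M(0)$, and (5.4) gives $T^b_M(0)\subset H$. Together they give (5.2).

(ii) Add $R$ to the block $tw-T_uw$. Since $R$ has degree at least four, the result is a completion of order three. At any zero, $z=0$ as in Theorem 4.6, and the last two equations then give $t'=\tau=0$. Thus $M=\{0\}$, and (1.3) fails. At $x=\tau h$, the left side of (5.2) is $|\tau|$ and the right side is $2c|\tau|^{3/2}$. So (5.2) fails too. □

**REMARK 5.2.** Theorem 5.1 needs only second derivatives, whereas Theorem 5.3 uses one cubic term. We have not proved undecidability of the whole formula (1.3) from second derivatives alone, nor of the error bound (1.2). Also, each of our families fixes either the number of constraints or the number of variables, but not both.
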